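# How Many Beyond Four? The Optimal Accuracy of Reshaping Bounds for Convolution Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral norm of a convolution layer is its Lipschitz constant, and cheap upper bounds on it are used to regularize and certify networks. Singla and Feizi bound it by the minimum of four scaled matrix norms. Their bound and its later tensor-norm refinement can both be too large by a factor $\sqrt{hw}$ for an $h\times w$ filter. We determine how far this approach can be improved. We allow the minimum of $m$ bounds, each the spectral norm of an *arbitrary* linear image of the filter of comparable size, and find the best worst-case ratio up to constant factors for every $m$ and every filter shape. With $c$ channels, the order $\sqrt{hw}$ persists until $m$ exceeds $c$. The ratio then falls as $\sqrt{hwc/m}$ to $(hw)^{1/4}$, where it stays until $m$ is exponential in the number of weights. We obtain the corresponding law for tensor norms of every order. For matrices no larger than the filter we also find the constant: as $c\to\infty$, no family of $o(c)$ bounds improves on $\sqrt{hw}$ by any fixed percentage.

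## 1 Introduction

Spectral normalization and many robustness certificates need an upper bound on the spectral norm of each layer. For a convolution filter $L$ of size $c_{out}\times c_{in}\times h\times w$ and an $n\times n$ input, the Jacobian $J$ is too large to form. Sedghi et al. (2019) compute $\|J\|_2$ from $n^2$ small matrices, and Delattre et al. (2023) accelerate this computation. The cost of both methods grows with $n$.

Singla and Feizi (2021) removed the dependence on $n$. They proved

$$\|J\|_2\le\sqrt{hw}\,\min(\|R\|_2,\|S\|_2,\|T\|_2,\|U\|_2),$$

where the four matrices are reshapings of $L$, and $T$ is the one used by Miyato et al. (2018). Yi (2020) treated zero padding. Grishina et al. (2024) replaced the minimum by the tensor spectral norm of $L$, which is at most the norm of every unfolding. They also showed that these bounds never exceed $\sqrt{hw}\,\|J\|_2$.

A filter with one nonzero weight attains this ratio for all of these bounds. That example says nothing about other bounds of the same kind. One could first apply a Fourier transform, reweight the entries, or mix channels with spatial positions. One could also take the minimum of far more than four bounds, so that different bounds handle different filters. In fact, any given filter has a bound of this kind that is within a factor 2 on it (Appendix F). To our knowledge, no limit on what such families can guarantee was known.

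We determine this limit. Table 1 gives the answer for $c_{in}=c_{out}=c$. The lower bounds assume nothing about the linear maps except their size, and they are matched without logarithmic losses.

| Number of bounds | Matrices | Order-4 tensors, $c\ge\sqrt{hw}$ |
|---|---|---|
| $1\le m\le c$ | $\sqrt{hw}$ | $\sqrt{hw}$ |
| $c\le m\le c\sqrt{hw}$ | $\sqrt{hwc/m}$ | $\sqrt{hwc/m}$ |
| $c\sqrt{hw}\le m\le 2^d$ | $(hw)^{1/4}$ | $1+\sqrt{hwc/m}$ |
| $m\ge 2^d$ | $1+(hw)^{1/4}m^{-1/d}$ | $1$ |

*Table 1: The best worst-case ratio of a minimum of $m$ bounds, up to constant factors. The filter has $d=hwc^2$ weights, and each matrix or tensor has at most $16d$ entries.*

Theorem 1 states the result for all channel counts and tensor orders. Theorem 2 gives the sharp constant in the first regime for matrices of the filter's own size. For wide $3\times3$ layers, it shows that the ratio 3 of Singla and Feizi is optimal.

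## 2 Notation

We put

$$a=\max(c_{out},c_{in}),\qquad c=\min(c_{out},c_{in}),\qquad N=hw,\qquad d=Nac.$$

Filters are real, and convolutions are circular with stride 1. The frequency response of $L$ is

$$G_L(\theta)=\sum_{l=0}^{h-1}\sum_{k=0}^{w-1}L_{:,:,l,k}\,e^{i(l\theta_1+k\theta_2)}.$$

Let $\Theta(n_1,n_2)$ be the grid of points $(2\pi j_1/n_1,2\pi j_2/n_2)$ modulo $2\pi$. Sedghi et al. showed that $\|J\|_2$ is the maximum of $\|G_L(\theta)\|_2$ over $\Theta(n,n)$. A bound that holds for every input size must therefore dominate

$$\|L\|_J:=\sup_n\|J\|_2=\max_\theta\|G_L(\theta)\|_2.$$

Transposing every slice preserves this norm, so we take the slices to be $a\times c$.

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\langle A,B\rangle=\sum_\alpha A_\alpha B_\alpha$. The spectral norm $\|A\|_\sigma$ of a tensor of order $r$ is the maximum of $|\langle A,y_1\otimes\cdots\otimes y_r\rangle|$ over complex unit vectors $y_j$. It is at most $\|A\|_F$, and it equals $\|A\|_2$ for matrices. For a tuple of matrices, $\|X\|_\infty=\max_i\|X_i\|_2$ and $\|X\|_F^2=\sum_i\|X_i\|_F^2$.

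## 3 Main Results

A **linear bound of order $r$ and size $\kappa$** is a function $B(L)=\|\Phi L\|_\sigma$ such that:

- $\Phi$ is a linear map into a space of real order-$r$ tensors with at most $\kappa d$ entries;
- $B(L)\ge\|L\|_J$ for every filter $L$.

The four bounds of Singla and Feizi have order 2 and size 1. The bound of Grishina et al. has order 4 and size 1. The best guarantee available from $m$ linear bounds is

$$\rho_r(m,\kappa)=\inf_{B_1,\dots,B_m}\ \sup_{L\ne0}\ \frac{\min_t B_t(L)}{\|L\|_J}.$$

The $m$ tensors may have different shapes. Up to the order of its columns, $T$ is a submatrix of $J$. The single bound $\sqrt{hw}\,\|T\|_2$ therefore gives, for all $r\ge2$ and $\kappa\ge1$,

$$1\le\rho_r(m,\kappa)\le\sqrt{hw}.\tag{1}$$

**Theorem 1.** *Fix $r\ge2$ and $\kappa\ge16$, and put $\mu_r=\sqrt{d^{1/r}/a}$. For every filter shape and every $m\ge1$,*

$$\rho_r(m,\kappa)\asymp 1+\sqrt{\frac{hw}{1+m/c}}+\mu_r\,m^{-1/d},$$

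*with constants depending only on $r$ and $\kappa$. The lower bounds hold for every $\kappa\ge1$ in the form*

$$\rho_r(m,\kappa)\ge 2^{-r/2-8}\sqrt{\frac{hw}{\kappa(1+m/c)}},\tag{2}$$

$$\rho_r(m,\kappa)\ge 2^{-10}\kappa^{-1/2}\mu_r\,m^{-1/d}.\tag{3}$$

The proof is in Appendices D–F. For matrices, $\mu_2=(hwc/a)^{1/4}$.

To prove (2), we construct one filter on which all $m$ bounds are loose. Each bound is defeated by a perturbation of small Frobenius norm, even under many linear constraints. We add these perturbations one at a time, avoiding the singular directions that are already large. There is room for about $c$ of them at no loss, which explains the threshold $m\approx c$. Inequality (3) follows from a comparison of volumes.

### 3.1 Tightness analysis

The constants in Theorem 1 are not optimized, and (2) says nothing about small filters. The next result applies to every filter size once the layer is wide enough.

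**Theorem 2.** *For all $h,w$ and $\varepsilon>0$ there is $\delta>0$ such that, whenever $1\le m\le\delta c$,*

$$(1-\varepsilon)\sqrt{hw}\le\rho_2(m,1)\le\sqrt{hw}.$$

The proof is in Appendix G. In the worst case, the single matrix $T$ is thus asymptotically as good as any $o(c)$ linear images with the same number of entries.

### 3.2 A randomized bound and its gradient

The upper bounds in Theorem 1 come from a simple construction. We sample the frequency response at $4hw$ points, multiply each sample by an independent random orthogonal matrix, and pack the results into a nearly balanced array. The bound is valid for every outcome, so only its accuracy is random.

**Corollary 1.** *There is a random linear bound $B$ of order $r$ and size 8 such that $\mathbb E B(L)\le C_r(1+\mu_r)\|L\|_J$ for every $L$. Up to a constant depending on $r$ and $\kappa$, no distribution on linear bounds of order $r$ and size $\kappa$ has a better guarantee.*

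For $r=2$, the gradient of $B$ is $\Phi^*(uv^T)$ whenever the top singular value is simple, where $u,v$ are its singular vectors. After one Fourier transform of the filter, a step of power iteration costs $O(hw\,a^2)$. For equal channel counts, this is the same order as for the four reshapings.

## 4 Comparison with Existing Methods

**Gaussian filters.** For $64\times64\times k\times k$ Gaussian filters with $k=2,3,5,7$, Singla and Feizi report ratios $1.38, 1.70, 2.15, 2.55$. These are close to $(hw)^{1/4}=1.41, 1.73, 2.24, 2.65$. Theorem 1 shows that guaranteeing this order on every filter takes about $c\sqrt{hw}$ matrices, and that improving the order takes exponentially many.

**Tensor norms.** Suppose $c_{in}=c_{out}=c\ge\sqrt{hw}$, and let $hw$ grow. A sufficiently large constant ratio requires $\Theta(hwc)$ tensor norms of order 4, but $(hw)^{\Theta(d)}$ matrix norms.

**Sampling.** Our results concern minima of individually valid bounds and are not lower bounds on running time. A *maximum* over $4hw$ frequency samples is within a factor 2 of the true norm (Lemma 1). Sampling inequalities of this type (Pfister and Bresler, 2018) are used by Araujo et al. (2021) and Delattre et al. (2024).

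**Techniques.** The estimate for a single bound in Appendix D adapts the computation of summing norms of matrix spaces by Gordon and Lewis (1974); see Defant and Mastyło (2026) for recent developments. Together with the classical Lemma 2, their result already yields the order $\sqrt{hw}$ for one matrix and one channel. Making many functionals large at once is the subject of plank theorems (Ball, 1991; Nazarov, 1997; Lust-Piquard, 1997). Our Lemma 3 instead freezes large directions, as in partial coloring (Lovett and Meka, 2015). We also use volume ratios (Szarek and Tomczak-Jaegermann, 1980) and averages over random rotations (Bourgain et al., 1988).

## 5 Conclusion

We determined the worst-case accuracy of a minimum of linear bounds as a function of their number. For wide layers, the factor $\sqrt{hw}$ of Singla and Feizi cannot be reduced by choosing better matrices of the same size or by adding a few more. With many more matrices its order falls to $(hw)^{1/4}$, and further progress has exponential cost. Our matching constructions use up to $16d$ entries. We leave open whether they can be made with exactly $d$.

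# Appendix

## A Standard facts

Constants $C$ are absolute, and constants $C_r$ depend only on $r$. Facts given without another source are in Vershynin (2018).

**(F1)** A subset of the unit ball of a $k$-dimensional real normed space contains a $\lambda$-net of itself with at most $(1+2/\lambda)^k$ points.

**(F2)** Say that $\xi$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2v/2}$ for all real $\lambda$. Proxies add for independent variables. The maximum of $K$ variables with proxy $v$ has mean at most $\sqrt{2v\log K}$. For a unit vector $z$, the variable $\langle z,x\rangle$ has proxy $1$ if $x$ is a vector of independent random signs, and proxy $1/a$ if $x$ is uniform on the unit sphere of $\mathbb R^a$.

**(F3)** For Euclidean vectors $z_j$ and independent random signs $x_j$, we have $\mathbb E\|\sum x_jz_j\|\ge2^{-1/2}(\sum\|z_j\|^2)^{1/2}$ (Latała and Oleszkiewicz, 1994). Apply this to one factor at a time, using Jensen's inequality $\mathbb E(\sum Y_j^2)^{1/2}\ge(\sum(\mathbb EY_j)^2)^{1/2}$ between steps. For a linear map $M$ and independent sign vectors $x_1,\dots,x_r$, this gives

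$$\mathbb E\|M(x_1\otimes\cdots\otimes x_r)\|_F\ge2^{-r/2}\|M\|_F.$$

**(F4)** A standard Gaussian $a\times c$ matrix has mean spectral norm at most $\sqrt a+\sqrt c$. A symmetric convex set has at least as much mass under the standard Gaussian measure of a subspace as under that of the whole space (Anderson, 1955).

## B Frequency samples

Both lemmas in this section are classical. We include proofs to fix the constants.

**Lemma 1.** *If $q>1$, $n_1\ge qh$ and $n_2\ge qw$, then*

$$\|L\|_J\le\frac q{q-1}\max_{\theta\in\Theta(n_1,n_2)}\|G_L(\theta)\|_2.$$

*Proof.* Let $p$ be a scalar polynomial of degree less than $h$, with $|p|\le1$ on the $n_1$-th roots of unity. Fix $|z_0|=1$, and put $k=n_1-h+1$ and $g(z)=\sum_{l=0}^{k-1}(z/z_0)^l$. The product $pg$ has degree less than $n_1$. Cauchy–Schwarz on its coefficients and the discrete Parseval identity give

$$k^2|p(z_0)|^2\le\sum_{z^{n_1}=1}|p(z)g(z)|^2\le n_1k.$$

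Thus $|p(z_0)|^2\le n_1/k\le q/(q-1)$. Apply this in each variable to $u^*G_L(\theta)v$ for unit vectors $u,v$. ∎

In particular, Theorem 1 also holds, with constants changed by a factor 2, if validity and accuracy are required only at one input size $n\ge2\max(h,w)$.

For $q\in\{1,2\}$, define the tuple of $q^2N$ real matrices

$$\mathcal H_qL=\big(\operatorname{Re}G_L(\theta)+\operatorname{Im}G_L(\theta)\big)_{\theta\in\Theta(qh,qw)}.$$

Write $X=\mathcal H_qL$. Since $G_L(-\theta)=\overline{G_L(\theta)}$, we have

$$X_\theta=\operatorname{Re}\big((1-i)G_L(\theta)\big),\qquad G_L(\theta)=\tfrac{1+i}2X_\theta+\tfrac{1-i}2X_{-\theta}.$$

In $\|X\|_F^2$, the cross terms at $\theta$ and $-\theta$ cancel. Parseval's identity and Lemma 1 therefore give

$$\|\mathcal H_qL\|_F=q\sqrt N\|L\|_F,\qquad\|\mathcal H_qL\|_\infty\le\sqrt2\|L\|_J,\qquad\|L\|_J\le2\sqrt2\|\mathcal H_2L\|_\infty.\tag{4}$$

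**Lemma 2.** *For some $K\ge N/8$, there is a linear map $X\mapsto L$ from $K$-tuples of real $a\times c$ matrices to filters such that $\|L\|_J=\|X\|_\infty$.*

*Proof.* Let $F_k(t)=|k^{-1}\sum_{l=0}^{k-1}e^{ilt}|^2$ be the normalized Fejér kernel. It is even and nonnegative, $F_k(0)=1$, and its $k$ translates by multiples of $2\pi/k$ sum to 1.

Put $h'=\lceil h/2\rceil$ and $w'=\lceil w/2\rceil$. The grid $\Theta(h',w')$ has $K\ge h'w'/2\ge N/8$ orbits under $\nu\mapsto-\nu$. For each orbit $o$, put

$$f_o(\theta)=\sum_{\nu\in o}F_{h'}(\theta_1-\nu_1)F_{w'}(\theta_2-\nu_2).$$

This function is real and even, so its Fourier coefficients are real. Since $2h'-1\le h$ and $2w'-1\le w$, there is a real filter with

$$G_L(\theta)=e^{i((h'-1)\theta_1+(w'-1)\theta_2)}\sum_of_o(\theta)X_o.$$

The sum is a convex combination of the matrices $X_o$, and it equals $X_o$ when $\theta\in o$. ∎

## C Defeating many bounds at once

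Let $\mathcal X=\mathcal X_1\oplus\cdots\oplus\mathcal X_s$ be a real vector space of tuples of complex $a\times c$ matrices, where different summands occupy disjoint positions in the tuple. Call a subspace *split* if it has the form $H_1\oplus\cdots\oplus H_s$ with $H_g\subseteq\mathcal X_g$.

**Lemma 3.** *Let $B_1,\dots,B_m$ be norms on $\mathcal X$, and let $\beta,\tau,V,D>0$. Suppose that for each $t$, every split subspace of codimension at most $m(s+4aV/\tau^2)$ contains an element $\Delta$ with*

$$\|\Delta\|_\infty\le\beta,\qquad\|\Delta\|_F^2\le V,\qquad B_t(\Delta)\ge D.$$

*Then some $X\in\mathcal X$ satisfies $\|X\|_\infty\le\beta+\tau$ and $\min_tB_t(X)\ge D$.*

*Proof.* Start with $X=0$. Before step $t$, we will have real linear functionals $\ell_j$ with $|\ell_j|\le B_j$ for $j<t$, and

$$\|X\|_\infty\le\beta+\tau,\qquad\|X\|_F^2\le(t-1)V,\qquad|\ell_j(X)|\ge D\quad(j<t).$$

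Impose two kinds of conditions on $\Delta$.

1. Each of its $s$ components is annihilated by $\ell_1,\dots,\ell_{t-1}$ and is orthogonal to $X$ in the real Frobenius inner product. These are at most $ms$ conditions.
2. Whenever a matrix $X_i$ has a singular value above $\tau$, with singular vectors $u,v$, we require $\Delta_iv=0$ and $u^*\Delta_i=0$. There are at most $mV/\tau^2$ such singular values, and each gives at most $2(a+c)\le4a$ real conditions.

Every condition involves only one summand, so the resulting subspace is split. Choose $\Delta$ in it as in the hypothesis, and choose $\ell_t$ with $|\ell_t|\le B_t$ and $\ell_t(\Delta)=B_t(\Delta)$. For one choice of sign, $|\ell_t(X\pm\Delta)|\ge D$. Replace $X$ by that element.

By condition 1, the earlier functionals keep their values and $\|X\|_F^2$ grows by at most $V$. To bound the spectral norms, write the old $X_i$ as $X_i^{\rm hi}+X_i^{\rm lo}$, splitting its singular values at $\tau$. By condition 2, the matrices $X_i^{\rm hi}$ and $X_i^{\rm lo}\pm\Delta_i$ have orthogonal row spaces and orthogonal column spaces. The norm of their sum is the larger of their norms, and both are at most $\beta+\tau$. This completes the induction. ∎

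## D Proof of Theorem 1: inequality (2)

Take $K$ from Lemma 2 and put $b=\lceil10m/c\rceil\le16(1+m/c)$. It suffices to prove

$$\rho_r(m,\kappa)\ge2^{-r/2-6}\sqrt{N/(\kappa b)}.\tag{5}$$

If $b>K$, the right side is below 1. Otherwise put $s=\lfloor K/b\rfloor\ge N/(16b)$.

Let $\mathcal X$ consist of the $sb$-tuples of real $a\times c$ matrices, identified with filters by Lemma 2. Divide the positions into $s$ groups of $b$. Each summand $\mathcal X_g$ then has dimension $p=bac$.

We check the hypothesis of Lemma 3 with $\beta=\tau=1$ and $V=s$. Let $H=\bigoplus H_g$ have codimension at most $m(s+4as)$. This is at most $5ams\le sp/2$, so $\dim H\ge sp/2$. Let $B=\|\Phi\,\cdot\|_\sigma$ be one of the bounds, restricted to $\mathcal X$.

Every scalar entry of $X\in\mathcal X$ satisfies

$$|X_\alpha|\le\|X\|_\infty\le B(X)\le\|\Phi X\|_F.$$

Let $\Pi_g$ be the orthogonal projection onto $H_g$, and let $e_\alpha$ run over the standard basis of $\mathcal X_g$. Then

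$$\dim H_g=\sum_\alpha(\Pi_ge_\alpha)_\alpha\le\sum_\alpha\|\Phi\Pi_ge_\alpha\|_F\le\sqrt p\,\|\Phi\Pi_g\|_F.$$

By (F3), some tensor product $Z$ of sign vectors satisfies

$$\sum_g\|\Pi_g\Phi^*Z\|_F\ge2^{-r/2}\,\frac{\dim H}{\sqrt p}\ge2^{-r/2-1}s\sqrt p.$$

Let the $g$-th component of $\Delta$ be $\Pi_g\Phi^*Z$ scaled to Frobenius norm 1, or zero if that vector vanishes. Then $\Delta\in H$, $\|\Delta\|_\infty\le1$ and $\|\Delta\|_F^2\le s$. Since $Z$ has rank one and $\|Z\|_F\le\sqrt{\kappa d}$,

$$B(\Delta)\ge\frac{\langle\Delta,\Phi^*Z\rangle}{\sqrt{\kappa d}}\ge2^{-r/2-1}s\sqrt{\frac b{\kappa N}}=:D.$$

Lemma 3 gives a filter with $\|L\|_J\le2$ on which every bound is at least $D$. Substituting $s\ge N/(16b)$ into $D/2$ proves (5). ∎

## E Proof of Theorem 1: inequality (3)

Let $\mathcal K=\{L:\|L\|_J\le1\}\subset\mathbb R^d$.

**The volume of $\mathcal K$.** By (F4) and Markov's inequality, $4N$ independent standard Gaussian matrices all have norm at most $4\sqrt a$ with probability at least $2^{-4N}\ge16^{-d}$. If $L$ is a standard Gaussian filter, then by (4) the tuple $\mathcal H_2L/(2\sqrt N)$ is standard Gaussian on a subspace. Hence (F4) and (4) give

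$$\mathbb P\big(\|L\|_J\le16\sqrt{2Na}\big)\ge16^{-d}.$$

The Gaussian density is at most $(2\pi)^{-d/2}$, so

$$\operatorname{vol}(\mathcal K)^{1/d}\ge\frac{\sqrt{2\pi}}{256\sqrt{2Na}}.$$

**The volume on which one bound is small.** For a linear bound $B=\|\Phi\,\cdot\|_\sigma$, the ellipsoid $\mathcal E=\{L:\|\Phi L\|_F\le1\}$ lies in $\mathcal K$. By (4), the orthogonal map $\mathcal H_1/\sqrt N$ sends $\mathcal K$ into the cube $[-\sqrt{2/N},\sqrt{2/N}]^d$.

A matrix that sends the Euclidean unit ball into this cube has rows of length at most $\sqrt{2/N}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hadamard's determinant inequality therefore gives

$$\operatorname{vol}(\mathcal E)^{1/d}\le\sqrt{2/N}\,\sqrt{2\pi e/d}.$$

An order-$r$ tensor with $M$ entries has at most $M^{1-1/r}$ fibers along its longest axis. The length of each fiber is at most the spectral norm. Thus

$$\{L:B(L)\le\rho\}\subseteq\rho\sqrt\kappa\,d^{(1-1/r)/2}\,\mathcal E.$$

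Combining these estimates and using $512\sqrt e<2^{10}$, we obtain

$$\frac{\operatorname{vol}\{L:B(L)\le\rho\}}{\operatorname{vol}\mathcal K}\le\left(\frac{2^{10}\sqrt\kappa\,\rho}{\mu_r}\right)^d.\tag{6}$$

If $m$ bounds guarantee the ratio $\rho$, then the $m$ sets $\{B_t\le\rho\}$ cover $\mathcal K$. The right side of (6) is then at least $1/m$, which is (3). ∎

## F Proof of Theorem 1: the upper bound

**Construction.** Start with one block of shape $a\times c\times1\times\cdots\times1$. Repeatedly double a shortest side until the array holds at least $4N$ blocks. The final array has fewer than $8d$ entries. A side that is about to be doubled has length at most $(4d)^{1/r}$. The sum $\Sigma$ of the final side lengths therefore satisfies

$$\Sigma\le r(a+4d^{1/r})=ra(1+4\mu_r^2).$$

Let $Q_{t,i}$, for $t\le m$ and $i\le4N$, be independent uniformly distributed orthogonal $a\times a$ matrices. For a $4N$-tuple $X$ of real matrices, let $A_t(X)$ be the array with $Q_{t,i}X_i$ in block $i$ and zeros in the remaining blocks. Put

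$$B_t(L)=2\sqrt2\,\|A_t(\mathcal H_2L)\|_\sigma.$$

The spectral norm of the array is at least that of each block. By (4), $B_t$ is a linear bound of size 8 for every outcome.

**Accuracy.** Fix $X$ with $\|X\|_\infty\le1$, and fix real unit rank-one tensors $Y_1,\dots,Y_m$. The restriction of $Y_t$ to block $i$ has the form $s_{t,i}u_{t,i}v_{t,i}^T$, with unit vectors $u_{t,i},v_{t,i}$ and $\sum_is_{t,i}^2\le1$. By (F2), the variable

$$\sum_t\langle A_t(X),Y_t\rangle=\sum_{t,i}s_{t,i}\,u_{t,i}^TQ_{t,i}X_iv_{t,i}$$

has variance proxy $m/a$.

Splitting vectors into real and imaginary parts shows that restricting the spectral norm to real vectors loses at most a factor $2^{r/2}$. Restricting each vector further to a $1/(2r)$-net of its sphere loses at most a factor 2. By (F1), this leaves at most $(1+4r)^{m\Sigma}$ choices of $(Y_1,\dots,Y_m)$. For any finite set $\mathcal S$ of tuples with $\|X\|_\infty\le1$, (F2) now gives

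$$\mathbb E\max_{X\in\mathcal S}\frac1m\sum_t\|A_t(X)\|_\sigma\le C_r\sqrt{\frac{\log|\mathcal S|+m\Sigma}{ma}}.\tag{7}$$

Take $\mathcal S$ to be a $1/2$-net of the unit ball of $\|\cdot\|_\infty$, with $|\mathcal S|\le5^{4d}$. The average in (7) is a seminorm in $X$, so its supremum over the ball is at most twice its maximum over $\mathcal S$. A minimum is at most an average, and $d/a=Nc$. Hence some outcome guarantees the ratio

$$C_r\big(1+\mu_r+\sqrt{Nc/m}\big).\tag{8}$$

If $m<d\,3^d$, then $m^{-1/d}\ge1/5$. In this range, (8) and (1) give the upper bound of Theorem 1.

**Exponentially many bounds.** Suppose $m\ge d\,3^d$, and put $\lambda=3(d/m)^{1/d}\le1$. By (8), there are $d$ bounds $B_t=\|\Phi_t\,\cdot\|_\sigma$ of size 8 that guarantee the ratio $\rho_0=C_r(2+\mu_r)$. The sets

$$\mathcal S_t=\{L:\|L\|_J=1,\ B_t(L)\le\rho_0\}$$

cover the unit sphere. In each $\mathcal S_t$, choose a $\lambda$-net for the norm $\max(\|L\|_J,B_t(L)/\rho_0)$. By (F1), the nets have at most $d(3/\lambda)^d=m$ points in total.

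For each net point $L_0\in\mathcal S_t$, choose a linear functional $\ell$ with $\ell(L_0)=1$ and $|\ell|\le\|\cdot\|_J$. Append to the tensor $\Phi_t(L-\ell(L)L_0)$ one slice whose only nonzero entry is $\ell(L)$. Let $B'(L)$ be twice the spectral norm of the result. Then

$$\|L\|_J\le|\ell(L)|+B_t(L-\ell(L)L_0)\le B'(L)\le2|\ell(L)|+2B_t(L-\ell(L)L_0).$$

Thus $B'$ is a linear bound of size 16, and $B'(L_0)\le2$. These two conclusions hold for any $L_0$ of norm 1.

Now let $L=L_0+E\in\mathcal S_t$, with $\|E\|_J\le\lambda$ and $B_t(E)\le\lambda\rho_0$. Then $L-\ell(L)L_0=E-\ell(E)L_0$. Using $d^{1/d}\le3/2$, we get

$$B'(L)\le2+4\lambda\rho_0\le2+18\rho_0\,m^{-1/d}.$$

This completes the proof of Theorem 1. ∎

**Proof of Corollary 1.** The upper bound follows from (4) and (7) with $m=|\mathcal S|=1$. For the lower bound, (6) shows that every linear bound exceeds $2^{-11}\kappa^{-1/2}\mu_r$ on at least half of $\mathcal K$. By Fubini's theorem, every distribution on bounds has some $L\in\mathcal K$ with $\mathbb EB(L)\ge2^{-12}\kappa^{-1/2}\mu_r$. The ratio is also always at least 1. ∎

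## G Proof of Theorem 2

We need an estimate with leading constant 1. The main difficulty is that filters are real while their frequency responses are complex, so a direct second-moment bound loses a factor $\sqrt2$.

**Lemma 4.** *Let $\Psi:\mathbb R^{P\times Q}\to\mathbb C^{a\times c}$ be real-linear, with $\|\Psi(Y)\|_2\le\|Y\|_2$ for all $Y$. For independent random sign vectors $x,y$,*

$$\mathbb E\left(\frac{\|\Psi(xy^T)\|_2}{\sqrt{ac}}-1\right)_+\le Cc^{-1/4}.$$

*Proof.* Write $\Psi(Y)_{jl}=\langle A_{jl},Y\rangle$ with complex matrices $A_{jl}$. The real and imaginary parts of $A_{jl}$ have nuclear norm at most 1, so $\|A_{jl}\|_F^2\le2$. The matrices

$$M_1=\operatorname{Re}\sum_{j,l}A_{jl}A_{jl}^*,\qquad M_2=\operatorname{Re}\sum_{j,l}A_{jl}^*A_{jl}$$

are positive semidefinite, with trace at most $2ac$. Put $k=\sqrt c$.

*Step 1: removing heavy directions.* Let $\Pi_1,\Pi_2$ project onto the eigenspaces of $M_1,M_2$ with eigenvalues above $ac/k$. Their ranks are at most $2k$. Define $\Psi'(Y)=\Psi((I-\Pi_1)Y(I-\Pi_2))$. Then

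$$(\Psi-\Psi')(xy^T)=\Psi(\Pi_1xy^T)+\Psi((I-\Pi_1)xy^T\Pi_2).$$

For fixed $x$ and complex unit vectors $u,v$, the linear form $y\mapsto\operatorname{Re}u^*\Psi(\Pi_1xy^T)v$ has norm at most $\|\Pi_1x\|$. Apply (F2) over $1/4$-nets for $u$ and $v$, which have at most $9^{4a}$ pairs. The first term then has mean norm at most $C\sqrt a\,\mathbb E\|\Pi_1x\|\le C\sqrt{2ak}$. The same holds for the second term, with $x$ and $y$ exchanged.

Since $\sqrt{ak}=\sqrt{ac}\,c^{-1/4}$, we may replace $\Psi$ by $\Psi'$, which is still a contraction. Its matrices satisfy $M_j'\preceq(I-\Pi_j)M_j(I-\Pi_j)$. We may therefore assume

$$\|M_1\|_F^2,\ \|M_2\|_F^2\le2(ac)^2/k.\tag{9}$$

*Step 2: the mean.* Put $F=\|\Psi(xy^T)\|_F^2$. Let $u_j$ and $v_l$ be independent and uniform on the complex circles of radii $a^{-1/2}$ and $c^{-1/2}$. Define

$$A=\sum_{j,l}u_jv_lA_{jl},\qquad f=\|A\|_F^2,\qquad\xi=\|AA^T\|_2+2\|A^TA\|_2.$$

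Then $\mathbb EF=\sum\|A_{jl}\|_F^2=ac\,\mathbb Ef$.

We claim that $f\le1+\xi$. For real $Y$, we have $|\langle A,Y\rangle|=|u^T\Psi(Y)v|\le\|Y\|_2$. Multiplying $A$ by a phase preserves this property and the values of $f$ and $\xi$, so assume $\langle A,A\rangle\ge0$. The real matrix $E=A+\bar A$ then satisfies $\|E\|_*\le2$ and $\|E\|_F^2\ge2f$.

Let $\widetilde A$ be $A$ stacked above $\bar A$. The diagonal blocks of $\widetilde A\widetilde A^*$ have norm at most $f$, and its off-diagonal blocks have norm $\|AA^T\|_2$. Also,

$$E^*E=\widetilde A^*\widetilde A+A^TA+\overline{A^TA}.$$

Hence $\|E\|_2^2\le f+\xi$, and

$$2f\le\|E\|_F^2\le\|E\|_*\|E\|_2\le2\sqrt{f+\xi}.$$

This gives $f^2\le f+\xi$, which implies the claim.

To bound $\xi$, expand $A^TA$ in the monomials $u_ju_{j'}v_lv_{l'}$. Distinct monomials are orthogonal, and each arises from at most four terms. With $\Gamma=\sum A_{jl}A_{jl}^*$,

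$$\mathbb E\|A^TA\|_F^2\le\frac4{(ac)^2}\sum_{j,l,j',l'}\|A_{jl}^TA_{j'l'}\|_F^2=\frac{4\operatorname{tr}(\Gamma\bar\Gamma)}{(ac)^2}\le\frac8k.$$

The last step uses (9) and the identity $\operatorname{tr}(\Gamma\bar\Gamma)=\|\operatorname{Re}\Gamma\|_F^2-\|\operatorname{Im}\Gamma\|_F^2$ for Hermitian $\Gamma$. The same bound holds for $AA^T$, using $M_2$. Therefore

$$\mathbb EF\le ac\big(1+3\sqrt{8/k}\big).$$

*Step 3: the variance.* Let $W$ be the real positive semidefinite matrix of the quadratic form $Y\mapsto\|\Psi(Y)\|_F^2$. Its trace is at most $2ac$. Its spectral norm is at most $c$, since $\|\Psi(Y)\|_F^2\le c\|Y\|_2^2$. Thus $\|W\|_F^2\le2ac^2$. Expanding $F$ gives

$$F=\operatorname{tr}W+\sum_{p\ne p'}(M_1)_{pp'}x_px_{p'}+\sum_{q\ne q'}(M_2)_{qq'}y_qy_{q'}+\sum_{p\ne p',\,q\ne q'}W_{pq,p'q'}\,x_px_{p'}y_qy_{q'}.$$

By orthogonality of distinct monomials, (9), and $a\ge k$,

$$\operatorname{Var}F\le2\|M_1\|_F^2+2\|M_2\|_F^2+4\|W\|_F^2\le16(ac)^2/k.$$

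Steps 2 and 3 give $\mathbb E(F/(ac)-1)_+\le C/\sqrt k$. The lemma follows from $\|\Psi(xy^T)\|_2\le\sqrt F$ and $(\sqrt z-1)_+\le(z-1)_+$. ∎

**Proof of Theorem 2.** The upper bound is (1). For the lower bound, fix $0<\eta<1$ and an integer $q\ge2$ with $q/(q-1)\le1+\eta$. Put $\Theta=\Theta(qh,qw)$. We identify a filter $L$ with the tuple $(G_L(\theta))_{\theta\in\Theta}$ and use the tuple norms. By Lemma 1,

$$\|L\|_\infty\le\|L\|_J\le(1+\eta)\|L\|_\infty.$$

We check the hypothesis of Lemma 3 with

$$s=1,\qquad\beta=1+2\eta,\qquad\tau=\eta,\qquad V=4|\Theta|,\qquad D=\sqrt N-\eta.$$

Let $H$ be a subspace of codimension at most $m(1+4aV/\eta^2)\le5\delta acV/\eta^2$. Let $B=\|\Phi\,\cdot\|_2$ be one of the bounds, with values of $\Phi$ in $\mathbb R^{P\times Q}$. The map $\Phi$ is injective and $PQ\le d$, so $\Phi$ is bijective and $PQ=d$. Validity of $B$ means that $\|\Phi^{-1}Y\|_J\le\|Y\|_2$ for all $Y$.

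Let $\Pi$ be the orthogonal projection onto $\Phi(H)$. For independent random sign vectors $x,y$, put

$$Z=\frac{xy^T}{\sqrt{ac}},\qquad\Delta=\Phi^{-1}\Pi Z\in H.$$

Then $\|Z\|_2=\sqrt N$, and $Z$ has covariance $I/(ac)$. If $\delta$ is small enough in terms of $h,w,\eta$, the following three estimates hold.

1. We have $\mathbb E\|Z-\Pi Z\|_F^2=\operatorname{codim}(H)/(ac)\le5\delta V/\eta^2$. Hence $\|Z-\Pi Z\|_F\le\eta$ with probability at least $0.9$.
2. Lemma 4 applies to $Y\mapsto G_{\Phi^{-1}Y}(\theta)$ for each $\theta\in\Theta$, and $c\ge1/\delta$. Hence $\|\Phi^{-1}Z\|_\infty\le1+\eta$ with probability at least $0.9$.
3. The real and imaginary parts of each entry of $G_\Delta(\theta)$ are linear forms in $Z$ of Euclidean norm at most 1. Hence $\mathbb E\|\Delta\|_F^2\le2|\Theta|$, and $\|\Delta\|_F^2\le V$ with probability at least $1/2$.

Choose an outcome in all three events. Since $\Delta=\Phi^{-1}Z-\Phi^{-1}(Z-\Pi Z)$, we have $\|\Delta\|_\infty\le1+2\eta$. Also $B(\Delta)=\|\Pi Z\|_2\ge\sqrt N-\eta$. Lemma 3 now gives

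$$\rho_2(m,1)\ge\frac{\sqrt N-\eta}{(1+\eta)(1+3\eta)}.$$

For $\eta$ small in terms of $\varepsilon$, this is at least $(1-\varepsilon)\sqrt{hw}$. ∎
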